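# A Newton-like method for the p-Laplacian with a global linear rate under a Muckenhoupt condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power map is the model of a regularly smooth operator, yet no Kantorovich-type theorem in the energy space covers the $p$-Laplacian built from it. We study a Newton-like method that needs two Poisson solves per step and no regularization, on a smooth domain or a convex polygon or polyhedron. It converges from every starting point. The rate is linear, with a factor independent of the starting point, if $|\nabla u^*|^{p-2}$ is a Muckenhoupt $A_2$ weight, where $u^*$ is the solution. For smooth domains and positive Lipschitz sources this condition is also necessary for a uniform contraction of the energy error. We prove that it holds for such data in the plane when $p>2$, and in every dimension when $p$ is close to $2$. It also holds for constant sources on convex domains when $p>3/2$. Under the same condition, linear finite elements on quasi-uniform meshes of convex polygons and polyhedra keep a mesh-independent rate down to the discretization error.

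**MSC 2020.** 65J15, 47J25, 35J92, 65N30, 42B37.

**Keywords.** Newton-like method, $p$-Laplacian, regular smoothness, Muckenhoupt weight, global convergence, mesh independence.

## 1. INTRODUCTION

We consider the problem of approximating the solution $u^*$ of
$$F(u):=-\operatorname{div}a(\nabla u)-f=0,\qquad a(\xi)=|\xi|^{p-2}\xi, \tag{1}$$
in $X=W_0^{1,p}(\Omega)$, where $1<p<\infty$, $p'=p/(p-1)$ and $f\in X^*$. Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded smooth domain, or a convex polygon or polyhedron ($d=2,3$). Equations of this type describe non-Newtonian flow, glaciers and torsional creep. The solution minimizes
$$J(u)=\frac1p\int_\Omega|\nabla u|^p-\langle f,u\rangle,$$
and we measure errors by $E(u)=J(u)-J(u^*)$.

The standard candidate for solving (1) is Newton's method
$$u_{n+1}=u_n-F'(u_n)^{-1}F(u_n). \tag{2}$$
For operators whose derivative is not Lipschitz, Galperin and Waksman [14] introduced regular smoothness. In its simplest form it requires, for a concave modulus $w$,
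$$w^{-1}\big(k+\|F'(x)-F'(y)\|\big)-w^{-1}(k)\le\|x-y\|,\qquad k=\min\{\|F'(x)\|,\|F'(y)\|\}. \tag{3}$$
Argyros [3] combined it with a center condition in order to enlarge the convergence domain of (2).

For $2<p<3$, the map $a$ satisfies (3) with $w(t)=ct^{p-2}$. Nevertheless, these theorems say nothing about (1), because for $p>2$ the operator $F'(u):X\to X^*$ is invertible at no point. It is symmetric and nonnegative, so invertibility would make $X$ isomorphic to a Hilbert space. For $p<2$, the map $a$ is not differentiable at the origin. The difficulty is real: for $p>2$, method (2) need not be defined near $u^*$, and need not converge superlinearly when it is defined (Example 10).

Several substitutes have been analyzed.

- Preconditioned descent methods are studied in [16].
- Relaxed Kačanov iterations [9], [4] converge linearly to the solution of a regularized problem. The rate proved for (1) itself is algebraic.
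- The local quadratic convergence of the lifted Newton method [7] has constants that depend on the mesh and on the regularization.
- The linear rates for $p$-norm regression in [1], [21] involve the number of unknowns or a finite-dimensional nondegeneracy constant.
- The linear rate in [18] concerns Schwarz methods, whose subproblems are nonlinear.

We know of no earlier linear rate for (1), in $X$ or uniformly in the mesh, for a method that solves only linear problems.

We propose the following method. Given $u_n\in X$, find $z_n\in W_0^{1,p'}(\Omega)$ and $v_n\in X$ from
$$\Delta z_n=F(u_n),\qquad \zeta_n=a^{-1}\big(a(\nabla u_n)+\nabla z_n\big)-\nabla u_n,\qquad \Delta v_n=\operatorname{div}\zeta_n, \tag{4}$$
where $a^{-1}(\eta)=|\eta|^{p'-2}\eta$. Set $u_{n+1}=u_n+t_nv_n$, where $t_n$ is the largest of $1,\frac12,\frac14,\dots$ such that
$$J(u_n+t_nv_n)\le J(u_n)-\tfrac12t_nD_n,\qquad D_n:=\int_\Omega\zeta_n\cdot\nabla z_n. \tag{5}$$
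Newton's method inverts $\operatorname{div}(A\nabla\,\cdot)$ with $A=a'(\nabla u_n)$. Method (4) replaces this inverse by $\Delta^{-1}\operatorname{div}(A^{-1}\nabla\Delta^{-1}\,\cdot)$, and then replaces $A^{-1}$ by a divided difference of $a^{-1}$.

Its behavior is governed by the weight
$$\omega=|\nabla u^*|^{p-2}.$$
As with a center condition, the hypothesis concerns a single point of $X$, and nothing is assumed about the iterates. The method always converges, and it converges linearly if $\omega\in A_2$ (Theorem 2). Theorem 4 is a converse. Theorem 7 verifies the hypothesis from the data in the three cases listed in the abstract. In two of them, the key is that a consequence of (3) holds along the solution, in the space variable. Corollary 8 treats finite elements.

Several ingredients have precedents. The approximate inverse has the form of Elman's preconditioner [13]. Projecting a nonlinear function of a gradient back onto gradients is a device of Iwaniec and Sbordone [17]. The reduction of a linear rate to a constant-factor gain per step is the iterative refinement of [1]. We also use the shifted $N$-functions of [8], [10].

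## 2. CONVERGENCE ANALYSIS OF THE NEWTON-LIKE METHOD

Let $(g)_B$ denote the mean of $g$ over $B\cap\Omega$.

**Definition 1.** A weight $\omega$ belongs to $A_2$ if
$$[\omega]:=\sup_B\,(\omega)_B\,(\omega^{-1})_B<\infty, \tag{6}$$
the supremum being taken over balls centered in $\Omega$. It belongs to $A_2^{\rm loc}$ if, for each compact subset of $\Omega$, these products are bounded over all sufficiently small balls centered in that subset.

It suffices to check (6) on balls of radius less than a fixed number, since $\omega^{\pm1}$ are then integrable. By reflection, an $A_2$ weight extends to an $A_2$ weight on $\mathbb R^d$; see [15] for the general theory.

For a vector field $g$, let $Pg=\nabla z$, where $\Delta z=\operatorname{div}g$ and $z=0$ on $\partial\Omega$. We use the following result, proved in [5] for smooth domains and in [12] for convex polygons and polyhedra.

*The operator $P$ is bounded on $L^r$ for $1<r<\infty$. It is bounded on $L^2(\omega)$ for $\omega\in A_2$, with a norm controlled by $\Omega$ and $[\omega]$.*

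For $u\in X$, define
$$\Phi_u(g)=\int_\Omega(|\nabla u|+|g|)^{p-2}|g|^2,\qquad \Psi_u(g)=\int_\Omega(|\nabla u|^{p-1}+|g|)^{p'-2}|g|^2,$$
and write $\Phi_*,\Psi_*$ when $u=u^*$. The symbol $\asymp$ denotes two-sided bounds with positive constants. The following inequalities are standard [8], [10]. They hold for every $\theta>0$, with constants depending only on $p$ and, where indicated, on $\theta$:
$$J(u+\phi)-J(u)-\langle F(u),\phi\rangle\asymp\Phi_u(\nabla\phi), \tag{7}$$
$$\int_\Omega\big(a(\nabla u+g)-a(\nabla u)\big)\cdot g\asymp\Phi_u(g)\asymp\Psi_u\big(a(\nabla u+g)-a(\nabla u)\big), \tag{8}$$
$$\int_\Omega|g||g'|\le\theta\,\Phi_u(g)+C_\theta\Psi_u(g'), \tag{9}$$
$$\Phi_u(g)\le C_\theta\Phi_*(g)+\theta E(u),\qquad \Phi_*(g)\le C_\theta\Phi_u(g)+\theta E(u). \tag{10}$$
The inequalities (10) also hold with $\Psi$ in place of $\Phi$. Both functionals are subadditive up to a constant. With $m=\min\{p,2\}$, we have $\Phi_u(tg)\le t^m\Phi_u(g)$ for $0\le t\le1$. By (7), $E(u)\asymp\Phi_*(\nabla u-\nabla u^*)$. Hence $\|u-u^*\|_X^{\max\{p,2\}}\le CE(u)$ on bounded sets.

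We can now state the main convergence theorem.

**Theorem 2.** *Let $f\in X^*$ and $u_0\in X$ be arbitrary. Then method (4)–(5) is well defined, and the following hold.*

*(a) $E(u_n)\le D_n$ for all $n$.*

*(b) $u_n\to u^*$ in $X$. For $p\ne2$ we have $E(u_n)\le Cn^{-\kappa}$, where $\kappa=p/(p-2)$ if $p>2$ and $\kappa=2(p-1)/(2-p)$ if $p<2$. The constant $C$ depends on the data and on $u_0$.*

*(c) If $\omega\in A_2$, there is $t_*\in(0,1]$, depending only on $p$, $\Omega$ and $[\omega]$, such that $t_n\ge t_*$ and*
$$E(u_{n+1})\le\Big(1-\frac{t_*}2\Big)E(u_n),\qquad D_n\le\frac2{t_*}E(u_n)\qquad(n\ge0). \tag{11}$$

*Proof.* We drop the index $n$. Since $\nabla z=P(a(\nabla u^*)-a(\nabla u))$ and $\nabla v=P\zeta$, both problems in (4) are solvable.

(a) Put $y=\nabla u+\zeta$, so that $a(y)=a(\nabla u)+\nabla z$. The equation for $z$ says that $\int a(y)\cdot\nabla\phi=\langle f,\phi\rangle$ for all $\phi\in X$. Let
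$$H(\xi,\eta)=\tfrac1p|\eta|^p-\tfrac1p|\xi|^p-a(\xi)\cdot(\eta-\xi)\ge0.$$
Then $J(\phi)-\int H(y,\nabla\phi)$ does not depend on $\phi$. Therefore
$$E(u)\le\int H(y,\nabla u)\le\int\big(H(y,\nabla u)+H(\nabla u,y)\big)=\int\big(a(y)-a(\nabla u)\big)\cdot\zeta=D.$$
This proves (a). If $D=0$, then $u=u^*$ and $v=0$, so we assume $D>0$ from now on.

By (4) and (8),
$$\langle F(u),v\rangle=-\int\nabla z\cdot\nabla v=-D,\qquad D\asymp\Phi_u(\zeta)\asymp\Psi_u(\nabla z). \tag{12}$$
Hence (7) gives
$$J(u+tv)\le J(u)-tD+C\,\Phi_u(t\nabla v). \tag{13}$$

(b) For $p=2$ the first step gives $u^*$. In general, $J(u_n)\le J(u_0)$ by induction. So $\|\nabla u\|_p$, $\|\nabla z\|_{p'}$, $\|\zeta\|_p$, $\|\nabla v\|_p$ and $D$ remain bounded.

If $p>2$, Hölder's inequality and (12) give, for $t\le1$,
$$\Phi_u(t\nabla v)\le Ct^2\|\nabla v\|_p^2\le Ct^2\|\zeta\|_p^2\le Ct^2D^{2/p}.$$
If $p<2$, they give
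$$\Phi_u(t\nabla v)\le t^p\|\nabla v\|_p^p\le Ct^p\|\zeta\|_p^p\le Ct^pD^{p/2}.$$
In both cases (13) shows that (5) holds for all $t\le cD^{1/\kappa}$. Thus $t_n$ exists and $t_n\ge c'D_n^{1/\kappa}$. By (a),
$$E(u_{n+1})\le E(u_n)-\tfrac12c'E(u_n)^{1+1/\kappa},$$
and (b) follows.

(c) We claim that
$$\Phi_*(Pg)\le K\,\Phi_*(g)\qquad(g\in L^p), \tag{14}$$
where $K$ depends only on $p$ and the norms of $P$ on $L^p$ and $L^2(\omega)$. For $p\ge2$ this is immediate, because $\Phi_*(g)\asymp\int(\omega|g|^2+|g|^p)$.

For $p<2$ we have $\Phi_*(g)\asymp\int\min\{\omega|g|^2,|g|^p\}$. Let $g_1$ be the restriction of $g$ to $\{|g|\le|\nabla u^*|\}$, and let $g_2=g-g_1$. Then
$$\Phi_*(Pg)\le C\int\big(\omega|Pg_1|^2+|Pg_2|^p\big)\le C\int\big(\omega|g_1|^2+|g_2|^p\big)\le C\,\Phi_*(g).$$

We now move the shift from $u$ to $u^*$, apply (14), and move it back. By (10), (12) and (a),
$$\Phi_u(\nabla v)\le C\big(\Phi_*(P\zeta)+E(u)\big)\le C\big(\Phi_*(\zeta)+E(u)\big)\le C\big(D+E(u)\big)\le CD. \tag{15}$$
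So the last term in (13) is at most $C_1t^mD$ for $t\le1$. Condition (5) therefore holds whenever $t\le1$ and $C_1t^{m-1}\le\frac12$. This gives $t_n\ge t_*$, and hence
$$0\le E(u_{n+1})\le E(u_n)-\tfrac12t_*D_n.$$
Together with (a), this proves (11). □

**Remark 3.** The number $D_n$ is a computable error bound, and in case (c) it is sharp up to a constant. The proof also allows $u_{n+1}$ to be any element with $J(u_{n+1})\le J(u_n+t_nv_n)$. One may therefore try a Newton or Kačanov step as well, and keep it whenever its energy is lower.

The next result shows that no choice of step length removes the need for a Muckenhoupt condition. We write $v(u)$ for the correction (4) computed at $u$.

**Theorem 4.** *Let $f\in L^\infty(\Omega)$ and $\nabla u^*\ne0$ almost everywhere. Suppose that for some $q<1$,*
$$\inf_{t\ge0}E\big(u+tv(u)\big)\le qE(u) \tag{16}$$
*for all $u$ in a neighborhood of $u^*$ in $X$. Then $\omega\in A_2^{\rm loc}$.*

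*Proof.* Put $\nu=1/\omega$. Call a field $g$ admissible if it is bounded and vanishes outside $\{\nu\le k\}$ for some $k$.

*Step 1.* We show that
$$\int\nu|Pg|^2\le C\int\nu|g|^2\qquad\text{for all admissible }g. \tag{17}$$
Suppose not. Since $u^*\in C^1(\Omega)$ by [24], we can fix a nonzero $\chi\in C_c^\infty(\Omega)$ on whose support $\nabla u^*\ne0$. Given a small $\varepsilon>0$, choose an admissible $g$ with
$$\int\nu|g|^2=\varepsilon^2,\qquad \int\nu|Pg|^2\ge1/\varepsilon.$$
The constants below do not depend on $\varepsilon$ or $g$. By dominated convergence and Fatou's lemma, all sufficiently small $s>0$ satisfy
$$\Psi_*(sg)\le2\varepsilon^2s^2,\qquad \Psi_*(sPg)\ge\frac{s^2}{2\varepsilon},\qquad \Psi_*(s\nabla\chi)+\Phi_*(s\nabla\chi)\le Cs^2. \tag{18}$$
Let $u\in X$ be the solution of
$$\langle F(u),\phi\rangle=-s\int(g+\nabla\chi)\cdot\nabla\phi\qquad(\phi\in X),$$
and let $z,\zeta,v,D$ be computed at $u$.

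First, $E(u)\asymp s^2$. Indeed, convexity, (9) and (18) give
$$E(u)\le\langle F(u),u-u^*\rangle\le\tfrac12E(u)+Cs^2.$$
For the lower bound, note that $|\int g\cdot\nabla\chi|\le C\varepsilon$. For $0<\lambda\le1$, (7) and (10) then give
$$E(u)\ge J(u)-J(u+\lambda s\chi)\ge c\lambda s^2-C\lambda^2s^2-CE(u).$$
Fixing $\lambda$ small, we obtain $E(u)\ge cs^2$.

Next, $\nabla z=s(Pg+\nabla\chi)$. By (10), (12) and (18),
$$\frac{s^2}{2\varepsilon}\le\Psi_*(sPg)\le C(D+s^2).$$
Hence $D\ge cs^2/\varepsilon$ for small $\varepsilon$. Using (9), (10) and (12), we get
$$s\int\nabla\chi\cdot\nabla v=s\int\nabla\chi\cdot\zeta\le\tfrac14D+Cs^2\le\tfrac12D.$$
Since $D=s\int(g+\nabla\chi)\cdot\nabla v$, it follows that $D\le2s\int g\cdot\nabla v$. For every $t\ge0$ and $\theta>0$, (7), (9) and (10) now yield
$$J(u)-J(u+tv)\le2\int sg\cdot t\nabla v-c\,\Phi_u(t\nabla v)\le C\,\Psi_u(sg)\le(C_\theta\varepsilon^2+\theta)E(u).$$
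Choose $\theta$, then $\varepsilon$, then $s$ small. This contradicts (16) and proves (17).

*Step 2.* Let $B$ be a small ball of radius $r$ centered in a fixed compact subset of $\Omega$. Let $B'=B+Nre_1$, where $N=N(d)$ is large. The regular part of the Green function $G$ is smooth in the interior. So $\partial_{x_1}\partial_{y_1}G(x,y)$ has one sign, and modulus at least $cr^{-d}$, on $B'\times B$.

Apply (17) to an admissible field $g=\gamma e_1$, with $\gamma\ge0$ supported in $B$. This gives
$$(\gamma)_B^2\,(\nu)_{B'}\le C\,(\gamma^2\nu)_B.$$
The same holds with $B$ and $B'$ exchanged. In the exchanged inequality, take $\gamma=\mathbf 1_{B'\cap\{\nu\le k\}}$ and let $k\to\infty$, to obtain $(\nu)_B\le C(\nu)_{B'}$. In the original one, take $\gamma=\min\{\omega,k\}\mathbf 1_{B\cap\{\nu\le k\}}$. Then $\gamma^2\nu\le\gamma$, and letting $k\to\infty$ gives $(\omega)_B(\nu)_{B'}\le C$. Therefore $(\omega)_B(\nu)_B\le C$. □

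We turn to the verification of (6). The following lemma is a local form of estimates due to Damascelli and Sciunzi [6] and Lou [20]. We include the proof because the dependence of the constant matters.

**Lemma 5.** *Let $-\operatorname{div}a(\nabla u)=f$ in the ball $B_2$, with $|\nabla u|\le K$, $f\ge1/K$ and $|\nabla f|\le K$. Then $\nabla u\neq0$ almost everywhere. If $p>3/2$, then*
$$\int_{B_1}|\nabla u|^{-|p-2|}\le C(d,p,K).$$

*Proof.* On the open set $O=\{\nabla u\ne0\}$, the function $u$ is $C^2$, and
$$-\operatorname{div}\big(a'(\nabla u)\nabla\partial_iu\big)=\partial_if.$$
Let $0\le\gamma<1$, let $\eta$ be a cut-off function, and put $T(t)=\operatorname{sgn}(t)\,(|t|^{1-\gamma}-\varepsilon^{1-\gamma})_+$. The test function $\eta^2T(\partial_iu)$ has compact support in $O$, and $T(t)^2\le C|t|^{2-\gamma}T'(t)$. Young's inequality gives
$$\int\eta^2T'(\partial_iu)|\nabla u|^{p-2}|\nabla\partial_iu|^2\le C\int\big(|\nabla\eta|^2|\nabla u|^{p-\gamma}+\eta^2|\nabla f||\nabla u|^{1-\gamma}\big)\le C.$$
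Let $\varepsilon\to0$, use $|\partial_iu|\le|\nabla u|$, and sum over $i$. We obtain
$$\int_O\eta^2|\nabla u|^{p-2-\gamma}|D^2u|^2\le C. \tag{19}$$

With $\gamma=\max\{0,2-p\}$, this bounds the derivative of $a(\nabla u)$ in $L^2(O,\eta^2dx)$. The field $a(\nabla u)$ is continuous and vanishes outside $O$. Hence it lies in $W^{1,2}_{\rm loc}$, and its derivative vanishes almost everywhere outside $O$. Its divergence is $-f\neq0$, so $B_2\setminus O$ is a null set.

On $O$, the equation gives $1\le C|\nabla u|^{p-2}|D^2u|$. Thus (19) bounds $\int\eta^2|\nabla u|^{2-p-\gamma}$. Take $\gamma=0$ if $p\ge2$, and $\gamma=2(2-p)$ if $3/2<p<2$. □

Let $\s ==$ denote the flux, which we write as $\sigma=a(\nabla u^*)$. We consider the condition that, on each compact subset of $\Omega$, there is $L\ge1$ with
$$|\sigma(y)|\le L\big(|\sigma(x)|+|x-y|\big). \tag{20}$$
This is where the idea of regular smoothness enters. Condition (3) implies that $w^{-1}(\|F'(x)\|)$ is Lipschitz. For $p>2$ and $w(t)=(p-1)t^{(p-2)/(p-1)}$, we have $w^{-1}(\|a'(\nabla u^*(x))\|)=|\sigma(x)|$. So (20) is a weak form of the same property, imposed in the space variable.

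**Proposition 6.** *Let $p>3/2$, let $f$ be Lipschitz and positive, and assume (20). Then $\omega\in A_2^{\rm loc}$.*

*Proof.* Consider a small ball $B_r(x)$ centered in a fixed compact set, and put $S=\sup_{B_{2r}(x)}|\sigma|$.

If $S\ge8Lr$, then (20) gives $|\sigma|\ge S/(2L)$ on $B_{2r}(x)$. So $\omega$ is comparable to a constant there.

If $S<8Lr$, the function $\tilde u(y)=r^{-p'}u^*(x+ry)$ has flux $\sigma(x+ry)/r$ and source $f(x+ry)$. It satisfies the hypotheses of Lemma 5 with $K$ independent of $x$ and $r$. Hence both functions $|\nabla\tilde u|^{\pm(p-2)}$ have bounded means over $B_1$. The product in (6) is invariant under this scaling. □

In the next theorem, the hypotheses of (a)–(c) concern only the data.

**Theorem 7.** *In each of the following cases $\omega\in A_2$, so that (11) holds for every starting point:*

*(a) $d=2$, $p>2$, $\Omega$ is smooth, and $f$ is Lipschitz and positive on $\overline\Omega$;*

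*(b) $|p-2|<\varepsilon_d$, $\Omega$ is smooth, and $f$ is Lipschitz and positive on $\overline\Omega$, where $\varepsilon_d>0$ depends only on $d$;*

*(c) $p>3/2$, $\Omega$ is convex, and $f$ is a nonzero constant.*

*Moreover, let $d$ and $p$ be arbitrary, $\Omega$ smooth, and $f$ Lipschitz and positive on $\overline\Omega$. Then (16) holds near $u^*$ for some $q<1$ if and only if $\omega\in A_2$.*

*Proof.* We write $u=u^*$. If $\Omega$ is smooth and $f$ is Lipschitz and positive, then $u\in C^1(\overline\Omega)$ by [19], and $\nabla u\neq0$ on $\partial\Omega$ by Hopf's lemma [25]. Hence $\omega\asymp1$ near the boundary, and $\omega\in A_2^{\rm loc}$ implies $\omega\in A_2$. The last assertion follows from Theorems 2 and 4 and Lemma 5.

(a) By [2], planar solutions with $p>2$ and bounded source belong to $C^{1,1/(p-1)}_{\rm loc}$. Thus, on compact sets,
$$|\nabla u(y)|\le|\nabla u(x)|+C|x-y|^{1/(p-1)}.$$
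This implies (20), and Proposition 6 applies.

(b) We use a compactness argument of a kind familiar from the study of nodal sets. We may assume $5/3<p<3$. Let $M(x,r)=(|\nabla u|^p)_{B_r(x)}^{1/p}$. Testing (1) with a cut-off function gives
$$r\inf_{B_r(x)}f\le C(d)\,M(x,r)^{p-1}. \tag{21}$$
Call $B_r(x)$ *good* if $B_{2r}(x)\subset\Omega$ and $M(x,2r)\le2^{3/2}M(x,r)$.

We claim that there are $\varepsilon,\lambda>0$, depending only on $d$, with the following property. Suppose that $|p-2|<\varepsilon$, that $B_r(x)$ is good, and that $\sup f\le(1+\varepsilon)\inf f$ on $B_{2r}(x)$. Then:

(i) the ball $B_{r/2}(x)$ is good;

(ii) $\big|\log(|\nabla u|/M(x,r))\big|\le\lambda$ on at least three quarters of the coordinate cube inscribed in $B_r(x)$.

Otherwise, take counterexamples with $\varepsilon=1/j$ and $\lambda=j$. Rescale them so that the ball is $B_1$, $M(0,1)=1$ and $u(0)=0$. By (21), the sources are bounded on $B_2$. The interior $C^{1,\alpha}$ estimates [24] are uniform for $p$ near $2$. So a subsequence converges in $C^1_{\rm loc}(B_2)$ to a function with constant Laplacian.

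The gradient $Y$ of this limit is harmonic. Expanding it in homogeneous harmonic polynomials, we get
$$(|Y|^2)_{B_\rho}=\sum_{k\ge0}c_k\rho^{2k},\qquad c_k\ge0,\qquad \sum c_k=1,\qquad \sum4^kc_k\le8.$$
For every integer $k$ we have $4^k/8+8/4^k\ge5/2$. Therefore $\sum4^{-k}c_k\ge3/16>1/8$, which gives (i) for large $j$. Since $Y\ne0$ almost everywhere, (ii) also holds for large $j$. This contradiction proves the claim.

Now fix a compact subset of $\Omega$. Choose $r_0$ so that $B_{2r}(x)\subset\Omega$ and the condition on $f$ holds whenever $x$ lies in this subset and $r\le r_0$. If none of the balls $B_{2^jr}(x)$ with $j\ge0$ and $2^jr\le r_0$ is good, then $M(x,r)\le Cr^{3/2}$. Since $1/(p-1)<3/2$, this contradicts (21) when $r$ is below some $r_1$ independent of $x$. Repeated use of (i) shows that all these balls of radius $r<r_1$ are good. Hence (ii) holds for all of them. In particular, $\nabla u\ne0$ almost everywhere.

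The John–Strömberg theorem [23] states the following. If, on every subcube of a given cube, a function is within $\lambda$ of some constant outside a quarter of that subcube, then its BMO norm on the given cube is at most $C(d)\lambda$. We apply this to $\log|\nabla u|$ on small cubes. By the John–Nirenberg inequality, $\omega\in A_2^{\rm loc}$ provided that, in addition, $|p-2|\le c(d)/\lambda$.

(c) By homogeneity we may take $f=1$. By Sakaguchi's theorem [22], extended to nonsmooth convex domains by exhaustion, $U=u^{1/p'}$ is concave.

*Interior balls.* Where $\nabla u\ne0$, concavity means that
$$N:=\frac{\nabla u\otimes\nabla u}{pu}-D^2u\ge0.$$
With $e=\nabla u/|\nabla u|$, equation (1) reads
$$\operatorname{tr}\big[(I+(p-2)e\otimes e)N\big]=|\nabla u|^{2-p}+\frac{|\nabla u|^2}{p'u}.$$
The matrix $I+(p-2)e\otimes e$ is uniformly positive definite, so the right-hand side controls $|N|$ and $|D^2u|$. Hence $|D\sigma|\le C(1+|\nabla u|^p/u)$ on $\{\sigma\ne0\}$. Since $\sigma$ is continuous, it is locally Lipschitz. Proposition 6 gives $\omega\in A_2^{\rm loc}$.

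*Balls near the boundary.* Let $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. Since $U$ is concave and positive,
$$U\ge c\delta,\qquad |\nabla U|\le U/\delta. \tag{22}$$
For $x$ near the boundary and $r$ small, let $x^r$ be obtained by moving $x$ a distance $r$ toward a fixed maximum point of $u$. Then $\delta(x^r)\ge cr$ and $U(x)\le U(x^r)$. Integrating (22) along segments in the convex set $\{\delta\ge cr\}$ gives
$$U(x^r)\asymp U(y^r)\qquad\text{if }|x-y|\le5r.$$

Fix $y\in\partial\Omega$ and put $\Lambda=u(y^r)/r$. By the above, $u\le C\Lambda r$ on $\Omega\cap B_{5r}(y)$, and $\Lambda^{p-1}\ge cr$. We claim that
$$c\Big(\frac{\delta(x)}r\Big)^{1/(p-1)}\Lambda\le\frac{u(x)}{\delta(x)}\le C\Lambda\qquad\big(x\in\Omega\cap B_r(y)\big). \tag{23}$$
The lower bound follows from concavity on the line through $x$ and $x^r$, which gives $U(x)\ge\frac{\delta(x)}{\delta(x)+r}U(x^r)$.

For the upper bound, let $B_r(\hat x)$ be the exterior ball that touches $\partial\Omega$ at a point nearest to $x$. Define $b$ on $[1,2]$ by
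$$b(1)=0,\qquad b'(\rho)^{p-1}=\rho^{1-d}(3^d-\rho^d)/d.$$
For large $C$, the function $C\Lambda r\,b(|\cdot-\hat x|/r)$ is a supersolution of (1) in $\Omega\cap B_{2r}(\hat x)$. This set lies in $B_{5r}(y)$, so the supersolution dominates $u$ on its boundary. The comparison principle gives $u(x)\le C\Lambda\delta(x)$, and (23) is proved.

Next, $|\nabla u|\asymp u/\delta$ near the boundary. The upper bound follows from (22). For the lower bound, apply (23) with $y$ a boundary point nearest to $x$, and with $r=K\delta(x)$. For a large fixed $K$ this gives $u(x)\le u(x^r)/2$. By concavity,
$$|\nabla U(x)|\ge\frac{U(x^r)-U(x)}r\ge c\,\frac{U(x)}{\delta(x)}.$$

Consequently, on $\Omega\cap B_r(y)$ with $r$ small,
$$\big(|\nabla u|/\Lambda\big)^{\pm(p-2)}\le C(\delta/r)^{-\beta},\qquad \beta=\frac{|p-2|}{p-1}<1.$$
The right-hand side has bounded mean. This proves (6) for small balls centered on the boundary, and hence for all small balls $B_r(x)$ with $r\ge\delta(x)/2$. On the remaining small balls near the boundary, $u/\delta$ is comparable to a constant by (22). □

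As an application, let $\Omega$ be a convex polygon or polyhedron. Let $X_h\subset X$ be the space of continuous piecewise linear functions on a mesh of size $h$ from a shape-regular, quasi-uniform family. The discrete method starts in $X_h$ and solves both problems in (4) by the Galerkin method in $X_h$.

**Corollary 8.** *Suppose that $\omega\in A_2$, as is the case if $f=1$ and $p>3/2$. Then there is $q<1$, independent of $h$ and of $u_0\in X_h$, such that the discrete iterates satisfy*
$$E(u_n)\le q^nE(u_0)+2\min_{X_h}E. \tag{24}$$

*Proof.* Let $P_h$ be the $L^2$-orthogonal projection onto $\nabla X_h$. By [11], $|P_h\nabla\phi|\le C\,\mathcal M|\nabla\phi|$ for $\phi\in W_0^{1,1}(\Omega)$. Here $\mathcal M$ is the Hardy–Littlewood maximal operator and $C$ is independent of $h$. Since $P_h=P_hP$, Muckenhoupt's theorem [15] shows that $P_h$ is bounded on $L^p$ and $L^2(\omega)$, uniformly in $h$. Thus (14) holds for $P_h$.

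Put $E_h=\min_{X_h}E$. The proof of Theorem 2(a), restricted to $X_h$, gives $E(u_n)-E_h\le D_n$. Relations (12) and (13) are unchanged, and $t_n$ exists as before.

As long as $E(u_n)\ge2E_h$, we have $E(u_n)\le2D_n$, which is all that (15) requires. Hence $t_n\ge t_*$, with $t_*$ independent of $h$, and $E(u_n)-E_h$ contracts by the factor $q=1-t_*/2$. Once $E(u_n)<2E_h$, this inequality persists, because the energy does not increase. □

**Remark 9.** We do not claim a linear rate for arbitrary data; see Example 11. For $d\ge3$, large $p$ and general positive sources, we do not know whether $\omega\in A_2$. For $p>2$, smooth domains and positive Lipschitz sources, Proposition 6 gives it whenever $u^*\in C^{1,1/(p-1)}_{\rm loc}$. Theorem 7 does not cover sources that change sign.

We close with three examples.

**Example 10.** Let $\Omega$ be the unit ball, $f=1$ and $p>2$. Write $r=|x|$ and $y_n=-\partial_ru_n$. The solution has slope $y^*=(r/d)^{1/(p-1)}$. Start Newton's method (2) at $u_0=u^*+\varepsilon(1-r)$, with $\varepsilon>0$ small. Each Newton equation is uniformly elliptic and has a radial solution, given by
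$$y_{n+1}=\vartheta y_n+\frac{r}{d(p-1)y_n^{p-2}},\qquad \vartheta=\frac{p-2}{p-1}.$$
Thus $y_n\ge\varepsilon\vartheta^n$, while $y^*\le\varepsilon\vartheta^n/2$ for $r\le d(\varepsilon\vartheta^n/2)^{p-1}$. It follows that
$$\|u_n-u^*\|_X\ge c\,(\varepsilon\vartheta^n)^{1+d/p'}.$$
So Newton's method converges no faster than linearly, however small $\varepsilon$ is.

If instead $u_0$ is constant near the origin, the first Newton equation has no solution. Such starting points exist arbitrarily close to $u^*$. By contrast, $P$ fixes every radial field, so (4) gives $u_0+v_0=u^*$ for every radial $u_0$.

**Example 11.** Let $\Omega$ be a spherical shell and $f=1$. For some intermediate radius $R$,
$$\sigma(x)=-\frac{|x|^d-R^d}{d\,|x|^d}\,x,\qquad \omega(x)\asymp\big||x|-R\big|^{(p-2)/(p-1)}.$$
Hence $\omega\in A_2$ exactly when $p>3/2$. In that range (11) holds in every dimension. For $p\le3/2$ the method still converges, but by Theorem 7 there is no uniform contraction factor, even with exact line search. In particular, the restriction on $p$ in Proposition 6 is sharp.

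**Example 12.** Let $\Omega$ be a square or a cube, with $f=1$, $p>3/2$ and $u_0=0$. By (24), the discrete method reaches
$$E(u_n)\le h^2+2\min_{X_h}E$$
after $O(\log(1/h))$ steps. Each step solves two systems with the stiffness matrix of the Laplacian, which is the same throughout. All the nonlinear operations are explicit and act element by element.
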